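# Ground-to-Air Interception of a Randomly Maneuvering Target: Collapse of the Bounded Optimal Capture Zone and the Price of Restoring It

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded optimal guidance law of Nahum and Shaferman enlarges the capture zone of a climbing missile by anticipating saturation, provided that the target maneuver is known. This paper determines how far that advantage extends to a target whose acceleration is measured exactly but drifts as a Wiener process. The setting is the linearized engagement with zero- or first-order missile dynamics, an exponentially decaying acceleration bound, and the perfect-intercept version of the law. For a climb of $T$ scale heights, an arbitrarily weak drift almost surely reduces the capture radius from order $Te^{T}$ to $O(T^3)$ as $T\to\infty$. The exact order of the hit probability is obtained, together with an arcsine law in a joint small-noise limit.

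A lower bound is then proved for all continuous memoryless laws that are monotone in the zero-effort miss, hit the nominal target, and are not retuned with $T$. Starting from a fixed fraction of the nominal capture radius, such a law misses with probability tending to one if its excess nominal effort stays a constant factor below an explicit threshold. The threshold has relative order $T^{3/2}e^{-T}\sqrt{\ln\ln T}$, and a construction shows that its constant is sharp for weak noise.

## I. Introduction

A climbing interceptor loses maneuverability as the air thins. A guidance law that minimizes control effort under this loss plans to use all the available acceleration over a long interval. During that interval, it cannot increase its command if the target departs from the prediction.

The classical Optimal Guidance Law (OGL) [1] ignores acceleration bounds. Rusnak and Meir [2] imposed a constant hard bound, and Ben-Asher et al. [3] represented a decaying bound by a weight in the cost. Nahum and Shaferman [4] imposed the decaying bound as a hard constraint. Their Bounded Optimal Guidance Law (BOGL) maneuvers ahead of the predicted saturation and captures a much larger region than the OGL, without scenario-dependent tuning. Azaryahu and Shaferman [5] found a similar anticipation for intercept-angle guidance under a constant bound. Both [4] and [5] take the future target maneuver as known.

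Unknown maneuvers have been treated by bounded-control differential games [6, 7], which do not penalize effort, and by stochastic guidance. Price [8] and Hexner and Shima [9] developed stochastic optimal laws, and it is well known that certainty equivalence fails under saturation. Mudrik and Oshman [10] recently used the kill probability as the objective. In predictive control, nominal replanning loses only a fourth-order term in the noise level for smooth unconstrained problems [11], but it can lack robustness under state or terminal constraints [12]. These works do not give the hit probability of the BOGL or the least additional effort that makes interception reliable.

This paper addresses both questions for the linearized engagement with an exponential bound and a white-jerk target. The mechanism is a ratchet. When the target drifts in a favorable direction, the BOGL leaves saturation and trades the new margin for a saving in effort. When the target drifts the other way, the BOGL is saturated and cannot respond. Its miss is therefore essentially the *maximum* of the accumulated disturbance, as in Skorokhod's reflection formula [13]. There are three main results.

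1. For any fixed weak noise, the BOGL capture radius is almost surely $O(T^3)$, as is that of the saturated OGL without noise. Its hit probability has exact order $s^{-5/2}$ when saturation is planned to begin at a large time-to-go $s$. An arcsine law describes the transition as the noise vanishes (Theorems 1 and 2).
2. Every untuned monotone feedback law whose nominal effort is close enough to the minimum also fails as $T\to\infty$. The threshold is found with its exact constant for weak noise (Theorem 3).
3. A law tuned to the engagement nearly attains the largest hit probability possible within a given effort budget, with an explicit error term (Theorem 4).

The constructions use two familiar ideas: constraint tightening [14], and the freedom to choose the command inside the singular region of a pursuit game [6]. The contribution is the lower bounds and their sharpness.

Section II describes the model, and Sec. III formulates the guidance problem. Section IV analyzes the BOGL, and Sec. V treats general laws. A numerical example and conclusions follow in Secs. VI and VII. The longer proofs are in Appendices A–C.

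## II. Model Derivation

### A. Linearized Kinematics

The linearized planar engagement of [4] is used, with the projection coefficients absorbed into the accelerations. The displacement normal to the initial line of sight satisfies $\ddot y=a_T-a_M$. The missile acceleration $a_M$ either equals the command $u$ or follows it with a first-order lag $\tau_M$.

For a steady climb, the command bound is $U_0e^{kt_{go}}$ [4]. We measure time in units of $1/k$, acceleration in units of $U_0$, and length in units of $U_0/k^2$. All variables are written as functions of the normalized time-to-go $\tau$, which decreases from $T$ to $0$. A command is admissible if

$$|u(\tau)|\le U(\tau)\triangleq e^{\tau}. \tag{1}$$

Thus $T$ is the number of density scale heights climbed. The guidance law is given this bound exactly, rather than a polynomial fit to it.

### B. Target Maneuver and Order Reduction

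The target acceleration is a constant plus a Wiener process of dimensional intensity $q$. The full state is measured without error. As in [4], the Zero-Effort Miss (ZEM) $Z$ is computed by holding $a_T$ at its current value, so it contains the term $a_T\tau^2/2$. Differentiation gives $dZ=-\varphi u\,dt+(\tau^2/2)\,da_T$. Hence

$$Z(\xi)=Z(\eta)-\int_\xi^\eta\varphi u\,d\tau+B(\eta)-B(\xi),\qquad 0\le\xi\le\eta\le T, \tag{2}$$

where, for zero-order and first-order dynamics respectively,

$$\varphi(\tau)=\tau,\qquad \varphi(\tau)=\tau-\tau_M\left(1-e^{-\tau/\tau_M}\right). \tag{3}$$

The sign of $\varphi$ is opposite to that in [4].

The term $B(\tau)$ is the integral of the noise over the last $\tau$ units of flight. It is Gaussian with independent increments, so

$$B(\tau)=\varepsilon W(\tau^5),\qquad \varepsilon^2=\frac{q}{20kU_0^2},\qquad \Sigma(\tau)\triangleq\varepsilon\tau^{5/2}, \tag{4}$$

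where $W$ is a standard Wiener process and $\Sigma$ is the standard deviation of $B$. We assume $0<\varepsilon\le1$. The same $W$ is used for every $T$, and almost-sure statements refer to this coupling.

The initial ZEM is $z=Z(T)$. A *hit* is the event $|Z(0)|\le m$, where $m>0$ is the allowed miss. The word *nominal* refers to $B\equiv0$. The standard normal distribution function is denoted by $\Phi$.

## III. Guidance Problem Formulation

### A. The Bounded Optimal Guidance Law

The control effort is $E[u]=\int_0^Tu^2d\tau$. Let sat denote clipping to $[-1,1]$, and define

$$u_\lambda=U\operatorname{sat}\left(\frac{\lambda\varphi}{U}\right),\quad F(\tau,\lambda)=\int_0^\tau\varphi u_\lambda,\quad R(\tau)=\int_0^\tau\varphi U,\quad b=\frac{U}{\varphi}. \tag{5}$$

Since $b\to\infty$ as $\tau\to0$, the function $F(\tau,\cdot)$ increases strictly from $-R(\tau)$ to $R(\tau)$.

For $\lambda\ge0$ and admissible $u$, integrating $u^2-u_\lambda^2\ge2u_\lambda(u-u_\lambda)$ gives

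$$E[u]-E[u_\lambda]\ge2\lambda\left(\int_0^T\varphi u-F(T,\lambda)\right)+2\int_0^T(\lambda-b)_+\,\varphi\,(U-u). \tag{6}$$

In particular, $u_\lambda$ produces the correction $F(T,\lambda)$ with the least effort.

At each instant, the BOGL solves $F(\tau,\lambda)=Z$ and commands $u_\lambda(\tau)$. If $|Z|\ge R(\tau)$, it commands $U\operatorname{sign}Z$. This is the law of [4] with an infinite weight on the miss distance. Its nominal trajectories are the curves $F(\cdot,\lambda)$, so it achieves zero nominal miss whenever $|z|<R(T)$.

### B. The Saturation Margin

The BOGL is saturated exactly when $|Z|\ge S(\tau)$, where

$$S(\tau)=F(\tau,b(\tau)),\qquad M(\tau)\triangleq R(\tau)-S(\tau)=\int_0^\tau\varphi(\xi)\,[U(\xi)-b(\tau)\varphi(\xi)]_+\,d\xi. \tag{7}$$

The margin $M$ is continuous, positive for $\tau>0$, and zero at $\tau=0$.

As $\tau\to\infty$, we have $b\sim b'\sim e^\tau/\tau$ and $R\sim\tau e^\tau$. Fix $\tau_0\ge1$ such that $b$ is strictly increasing and $\varphi\ge\tau/2$ on $[\tau_0,\infty)$. For zero-order dynamics, take $\tau_0=1$.

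For $\tau\ge\tau_0$, only $\xi\le\tau_0$ contributes to Eq. (7). There, $U\asymp1$ and $\varphi\asymp\xi^r$, with $r=1$ for zero-order and $r=2$ for first-order dynamics. Therefore

$$M(\tau)\asymp b(\tau)^{-\rho}=e^{-\rho\tau+o(\tau)},\qquad \rho=1+1/r, \tag{8}$$

where $\asymp$ means equality up to positive constant factors. In particular, $M$ is bounded.

For $s\ge\tau_0$, write $F_s(\tau)=F(\tau,b(s))$. This is the nominal trajectory that enters saturation at time-to-go $s$, denoted $t_{go_{s_2}}$ in [4]. Throughout $[\tau_0,s]$, it lies only $M(s)$ below the capture boundary $R$.

Such trajectories are typical. For fixed $x>0$ and $T\to\infty$,

$$F_{T-x}(T)=S(T-x)+b(T-x)\int_{T-x}^T\varphi^2\sim(1+x)e^{-x}R(T). \tag{9}$$

Consequently, if $z/R(T)\to f\in(0,1)$, then $z=F_s(T)$ with $T-s\to\ell$, where $\ell>0$ solves $(1+\ell)e^{-\ell}=f$.

### C. Monotone Guidance Laws

A *monotone law* is a feedback $u=\kappa(\tau,Z)$ that is continuous on $(0,\infty)\times\mathbb R$, nondecreasing in $Z$, and bounded by $U$ in absolute value. Examples are the BOGL and every saturated linear law with a continuous nonnegative gain.

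For each continuous path $B$, Peano's theorem applied to $Z+B$ gives a closed-loop trajectory. It is unique, because the distance between two solutions cannot grow as the flight proceeds.

By Eq. (2), every admissible command satisfies

$$Z(0)\ge Z(\tau)-R(\tau)+B(\tau), \tag{10}$$

with equality if $u=U$ on $(0,\tau)$.

**Lemma 1.** *Let $Z$ be a trajectory and $Y$ a nominal trajectory of the same monotone law. If $Z(\eta)\ge Y(\eta)$ and $\xi\le\eta$, then*

$$Z(\xi)\ge Y(\xi)+\min_{[\xi,\eta]}B-B(\xi), \tag{11}$$

$$Z(0)\ge\min_{[\xi,\eta]}B-\left[R(\xi)-Y(\xi)\right]. \tag{12}$$

*Proof.* Inequality (11) is immediate if $Z(\xi)\ge Y(\xi)$. Otherwise, let $\xi'$ be the smallest point of $(\xi,\eta]$ at which $Z=Y$. On $(\xi,\xi')$, the command along $Z$ is at most the command along $Y$. Equation (2) then gives $Z(\xi)-Y(\xi)\ge B(\xi')-B(\xi)$, which proves Eq. (11). Substitution into Eq. (10) gives Eq. (12). ∎

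## IV. The BOGL Against a Randomly Maneuvering Target

### A. The Miss Distance

Two applications of Lemma 1 give an explicit bound for a finite engagement.

**Proposition 1.** *If $\tau_0\le\tau<s<T$ and $z=F_s(T)$, the BOGL misses with probability at least*

$$\left[2\Phi\left(\frac{F_s(s)-F_\tau(s)}{\varepsilon\sqrt{T^5-s^5}}\right)-1\right]\left[\frac1\pi\arcsin\left((\tau/s)^{5/2}\right)-\frac{M(\tau)+m}{\sqrt{2\pi}\,\Sigma(\tau)}\right]. \tag{13}$$

*Proof.* By the reflection principle, the first factor is the probability that

$$B(s)-\min_{[s,T]}B\le F_s(s)-F_\tau(s).$$

On this event, Eq. (11) gives $Z(s)\ge F_\tau(s)$. Equation (12) then gives $Z(0)\ge X-M(\tau)$, where $X=\min_{[\tau,s]}B$ is independent of the event.

By Lévy's arcsine law, $X>0$ with probability $\pi^{-1}\arcsin((\tau/s)^{5/2})$. Moreover, $X$ is the sum of $B(\tau)$ and an independent variable, so its density is at most $1/(\sqrt{2\pi}\,\Sigma(\tau))$. The second factor is therefore a lower bound on $\mathbb P(X>M(\tau)+m)$. ∎

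This bound cannot exceed one half. To capture the ratchet, Lemma 1 must be applied all along the saturated arc. Consider the following conditions on the noise path at a point $\tau$:

$$|B(\tau)|\le\varepsilon\tau^{11/4}, \tag{14a}$$

$$|B(\xi)-B(\tau)|\le\varepsilon\quad\text{for all }\xi\in[\tau,\tau+\tau^{-6}]. \tag{14b}$$

Almost surely, both hold for all sufficiently large $\tau$ (Appendix B).

**Proposition 2.** *There is an integer $n_0$, depending only on $\varphi$, such that the BOGL has the following properties whenever $n\ge n_0$ and $n+2\le s\le T$.*

*(a) If $z=F_s(T)$ and Eq. (14a) holds for all $\tau\ge n$, then*

$$\min_{[0,n]}(B+M)\le Z(0)\le\max_{[0,s+2]}(B-M). \tag{15}$$

*(b) If $z\ge F_s(T)$ and Eqs. (14a) and (14b) hold for all $\tau\ge n$, then*

$$Z(0)\ge\max_{[n,s-2]}(B-M)-\varepsilon. \tag{16}$$

The proof is in Appendix A. Neither bound depends on $T$, so starting earlier on the same nominal trajectory does not remove the effect.

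### B. Collapse of the Capture Zone

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and $m>0$. For either missile model in Eq. (3), the BOGL satisfies the following.*

*(a) Almost surely, there is a finite $C$ such that, for every $T\ge1$, a hit requires $|z|\le CT^3$.*

*(b) There are constants $c_1,c_2>0$ such that, for all sufficiently large $s$, all $T\ge s$, and $z=F_s(T)$,*

$$c_1s^{-5/2}\le\mathbb P(\mathrm{hit})\le c_2s^{-5/2}.$$

*(c) For $z=F_s(T)$, $T\ge s$, and $s\to\infty$, the ratio $Z(0)/\Sigma(s)$ converges in distribution to the absolute value of a standard normal variable.*

The proof is in Appendix B. By Eq. (9), the hit probability from any fixed fraction of the nominal capture radius has order $T^{-5/2}$. The exponent in part (a) cannot be lowered, because $F_s(T)\asymp T^3$ for fixed $s$.

**Remark 1.** Let $I(\tau)=\int_0^\tau\varphi^2$. The saturated OGL clips the command $\varphi Z/I$, so $|Z|/I$ never decreases during a nominal flight. For $T\ge1$, its nominal capture radius is therefore at most $(R(1)+m)I(T)/I(1)=O(T^3)$. Theorem 1 shows that arbitrarily weak noise returns the BOGL to this order.

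### C. The Small-Noise Transition

**Theorem 2.** *Let $\varepsilon\to0$ and $s\to\infty$, with $T\ge s$, $z=F_s(T)$, and*

$$\frac{\ln(1/\varepsilon)}{\rho s}\to\theta\in[0,\infty),\qquad m\ge\varepsilon,\qquad m=o(\Sigma(s)).$$

*Then the hit probability of the BOGL satisfies*

$$\mathbb P(\mathrm{hit})\to\begin{cases}\dfrac1\pi\arcsin\left(\theta^{5/2}\right),&\theta<1,\\[2mm] 1,&\theta>1.\end{cases}$$

The proof is in Appendix B. As $\theta$ decreases through $1$, the limit jumps from one to one half and then falls to zero.

**Remark 2.** The decay of the bound is essential. For zero-order dynamics with $U\equiv1$, we have $R=\tau^2/2$ and $M=\tau^2/6$. Let $\omega$ be the range of $a_T$ over the flight. Integration by parts gives $|B(\tau)|\le\omega\tau^2/2$.

A positive miss equals $B(\tau)-M(\tau)$ at the last entry into saturation, or $z-R(T)+B(T)$ if the command is always saturated. Negative misses are symmetric. The BOGL therefore has zero miss whenever $\omega\le1/3$ and $|z|\le(1-\omega)R(T)$. In contrast, Theorem 2 with $0<\theta<1$ and $T=O(s)$ gives a limiting miss probability above one half, although $\omega\to0$ in probability.

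## V. The Price of Reliable Interception

### A. Guidance Laws Without Scenario Tuning

Fix $f\in(0,1)$ and consider the engagements $z=fR(T)$. Let $\lambda(T)$ solve $F(T,\lambda)=fR(T)$, and let $E^*(T)=E[u_{\lambda(T)}]$ be the nominal BOGL effort.

Let $\kappa$ be one monotone law, used for all $T$, that hits the nominal target in these engagements for all large $T$. Denote its nominal effort by $E_\kappa(T)$, and define

$$H(T)=\Sigma(T)\sqrt{2\ln\ln T},\qquad \chi(\kappa)=\limsup_{T\to\infty}\frac{E_\kappa(T)-E^*(T)}{2\lambda(T)H(T)}. \tag{17}$$

The BOGL has $\chi=0$.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, $m>0$, and $f\in(0,1)$.*

*(a) If $\chi(\kappa)<1$, then $Z(0)\to\infty$ almost surely as $T\to\infty$. In particular, the hit probability tends to zero.*

*(b) For every $\chi_0>1$, there is a monotone law with $\chi(\kappa)\le\chi_0$ that, for all large $T$, has zero nominal miss and hit probability at least $1-3e^{-c/\varepsilon^2}$. The constant $c>0$ depends only on $m$ and $\varphi$.*

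The proof is in Appendix C. For $\varepsilon$ small enough that the bound in part (b) is positive, the threshold is exactly $\chi=1$.

Equation (9) gives $\lambda(T)\sim e^{T-\ell}/T$ and $E^*(T)\asymp e^{2T}$. The relative price of reliability is therefore

$$\frac{2\lambda(T)H(T)}{E^*(T)}\asymp\varepsilon\,T^{3/2}e^{-T}\sqrt{\ln\ln T}.$$

For weak noise, a vanishing fraction of the effort thus separates a hit probability tending to zero from one close to one.

### B. Guidance Laws with an Effort Budget

If the law may be tuned to the engagement, a nonasymptotic answer is available. Fix $\lambda>0$, and consider

$$\kappa_\lambda(\tau,Z)=u_\lambda(\tau)\operatorname{sat}\left(\frac{2Z}{F(\tau,\lambda)}\right). \tag{18}$$

This law uses one BOGL command profile as an envelope and does not replan it.

**Theorem 4.** *For any $T$ and $z$, define*

$$p=\mathbb P\left(|z+B(T)|\le F(T,\lambda)+m\right),$$

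$$\delta=\mathbb P\left(|B(\tau)|>m+\tfrac12F(\tau,\lambda)\text{ for some }\tau\le T\right).$$

*No admissible strategy whose effort never exceeds $E[u_\lambda]$ hits with probability greater than $p$, even if it knows the future maneuver. The law in Eq. (18) respects this budget and hits with probability at least $p-\delta$.*

*If $\lambda=b(s)$ and $\tau_0\le s\le T\le2s$, then $\delta\le2e^{-c/\varepsilon^2}$, where $c>0$ depends only on $m$ and $\varphi$.*

*Proof.* Applying Eq. (6) to $u$ and $-u$ shows that the budget implies $|\int_0^T\varphi u|\le F(T,\lambda)$. The upper bound follows from Eq. (2).

The law respects the budget because $|\kappa_\lambda|\le u_\lambda$. Suppose that the event defining $p$ occurs, the event defining $\delta$ does not, and $Z(0)>m$.

If $Z(\tau)=F(\tau,\lambda)/2$ for some $\tau$, the smallest such $\tau$ gives $Z(0)=B(\tau)-F(\tau,\lambda)/2\le m$. Otherwise, $u=u_\lambda$ throughout and $Z(0)=z+B(T)-F(T,\lambda)\le m$. Both cases are contradictions, and $Z(0)<-m$ is excluded symmetrically.

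Finally, $F_s(\tau)\ge S(\min\{\tau,s\})$ for $\tau\ge\tau_0$, and $S$ grows exponentially. Hence $m+F_s(\tau)/2\ge a(1+\tau^5)$ on $[0,2s]$ for some $a>0$ independent of $s$. Fact 4 of Appendix B gives $\delta\le2e^{-2a^2/\varepsilon^2}$. ∎

**Remark 3.** For $z=fR(T)$ and fixed $x>0$, choose $\lambda$ so that $F(T,\lambda)=z+x\Sigma(T)$. Then $p\to\Phi(x)$. By Eqs. (6) and (9), the budget exceeds $E^*(T)$ by $(2+o(1))\,x\,\lambda(T)\Sigma(T)$. Scenario tuning therefore replaces the factor $\sqrt{2\ln\ln T}$ in Eq. (17) with a normal quantile.

## VI. Numerical Example

This section evaluates the nonasymptotic bounds in the linear model. No simulation is involved.

Consider zero-order dynamics with $k=0.1\ \mathrm{s^{-1}}$ and a 32 s flight, during which the bound falls from $245$ to $U_0=10\ \mathrm{m/s^2}$. The change in target acceleration over the whole flight has a standard deviation of $1\ \mathrm{m/s^2}$, and the allowed miss is 1 m. Thus $T=3.2$, $\varepsilon=1/80$, and $m=10^{-3}$.

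Let $s=2.5$, so that $b(s)\approx4.873$ and $z\approx47.11$. Since $R(T)\approx54.97$, the initial ZEM lies more than $34\,\Sigma(T)$ inside the nominal capture boundary.

### A. The BOGL

Take $\tau=2.3$ in Proposition 1. Then $M(\tau)<0.0163$ and

$$F_s(s)-F_\tau(s)\ge\int_{2.3}^{2.5}\left(\xi e^\xi-b(2.3)\,\xi^2\right)d\xi>0.3086.$$

The two factors in Eq. (13) exceed $0.89$ and $0.232$, so the BOGL misses with probability greater than 20%.

### B. The Budgeted Law

Take $\lambda=5$ in Eq. (18). Since $b>5$ on $[2.55,3.2]$,

$$F(T,5)-z\ge(5-b(s))\int_{2.55}^{3.2}\xi^2d\xi>0.685>2.99\,\Sigma(T).$$

Since $b\ge e$, we also have $F(\tau,5)\ge e\tau^3/3$. The boundary defining $\delta$ is therefore at least $0.001+1.8\tau^5$ on $[0,0.5]$ and at least $0.05+0.04\tau^5$ on $[0.5,3.2]$. Fact 4 gives $\delta<10^{-9}$, so the miss probability is below 0.15%.

The nominal BOGL effort exceeds $209$. The profiles $u_5$ and $u_{b(s)}$ differ only within $[0,0.27]\cup[2.5,3.2]$, and their efforts differ by less than $7.2$.

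| Guidance law | Control effort | Miss probability |
|---|---|---|
| BOGL | $E^*$ on the nominal path | above 20% |
| Eq. (18), $\lambda=5$ | at most $1.035E^*$ on every path | below 0.15% |

## VII. Conclusions

The perfect-intercept BOGL was analyzed for an exponential acceleration bound and a white-jerk target. Its replanning gives away favorable disturbances, while saturation prevents it from correcting unfavorable ones. As a result, its exponentially large nominal capture zone shrinks to cubic order. Among untuned monotone laws, this failure is forced by near-minimal nominal effort, and the extra effort needed to avoid it was determined with its exact constant for weak noise.

Theorems 1–3 are asymptotic, and the thresholds in their proofs are far larger than physical values of $T$. Proposition 1 and Theorem 4 apply to finite engagements, and the example shows a substantial loss at about three scale heights. Nonlinear kinematics, measurement noise, and other target models were not treated.

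## Appendix A: Proof of Proposition 2

The first step shows that the noise changes the replanned multiplier by only a bounded amount, however long the flight is.

**Lemma 2.** *Let $K=3100$ and $\tau_0\le\tau\le T$. Suppose that $|B(\xi)|\le\xi^{11/4}$ on $[\tau,T]$ and $|\lambda|+K\le b(2\tau)$. Under the BOGL,*

$$z\ge F(T,\lambda)\ \Longrightarrow\ Z(\tau)\ge F(\tau,\lambda-K)-K\tau^3,$$

$$z\le F(T,\lambda)\ \Longrightarrow\ Z(\tau)\le F(\tau,\lambda+K)+K\tau^3.$$

*Proof.* By symmetry, it suffices to prove the first implication, and we may assume $\tau<T$. Let $\xi_j=\min\{4^j\tau,T\}$, and let $J$ be the first index with $\xi_J=T$.

The oscillation of $B$ on $[\xi_j,\xi_{j+1}]$ is at most $2(4\xi_j)^{11/4}\le91\xi_j^{11/4}$. By Eq. (11),

$$Z(\xi_{j+1})\ge F(\xi_{j+1},\mu)\ \Longrightarrow\ Z(\xi_j)\ge F(\xi_j,\mu)-91\xi_j^{11/4}. \tag{A1}$$

For $1\le j<J$ and $\mu\in[\lambda-K,\lambda]$, the command $u_\mu$ equals $\mu\varphi$ on $[\xi_j/2,\xi_j]$. On this range of $\mu$, the slope of $F(\xi_j,\cdot)$ is therefore at least $\int_{\xi_j/2}^{\xi_j}\varphi^2\ge\xi_j^3/14$.

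The loss in Eq. (A1) is thus absorbed by lowering $\mu$ by $1274\,\xi_j^{-1/4}\le1274\cdot2^{-j/2}$. These decrements sum to less than $K$, so $Z(\xi_1)\ge F(\xi_1,\lambda-K)$. Equation (A1) with $j=0$ completes the proof. ∎

Since $b'\sim e^\tau/\tau$, all large $\tau$ and all $h\in(0,1]$ satisfy

$$F_{\tau+1}(\tau+h)-F_\tau(\tau+h)\ge\int_\tau^{\tau+h}\varphi(\xi)^2\,[b(\xi)-b(\tau)]\,d\xi\ge h^2e^\tau. \tag{A2}$$

Choose an integer $n_0\ge\tau_0+1$ such that, for all $\tau\ge n_0$, Eq. (A2) holds and

$$b(\tau)\ge K,\qquad b(\tau+1)\ge b(\tau)+K,\qquad b(2\tau)\ge b(\tau+2)+K,$$

$$\tau^{-12}e^\tau>K(\tau+1)^3,\qquad S(\tau)>K\tau^3.$$

**Part (a).** The left side of Eq. (15) is nonpositive and the right side is nonnegative, because $B(0)=M(0)=0$.

Suppose that $Z(0)>0$. Since $z\le S(T)$, there is a smallest $\tau\in(0,T]$ with $Z(\tau)=S(\tau)$. The command is $U$ on $(0,\tau)$, so $Z(0)=B(\tau)-M(\tau)$. If $\tau>s+2$, Lemma 2 with $\lambda=b(s)$ and Eq. (A2) give

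$$Z(\tau)\le F_{\tau-1}(\tau)+K\tau^3<F_\tau(\tau)=S(\tau).$$

This is a contradiction. Hence $\tau\le s+2$, which proves the upper bound.

Suppose that $Z(0)<0$. There is a smallest $\tau\in(0,T]$ with $Z(\tau)=-S(\tau)$, and $Z(0)=B(\tau)+M(\tau)$. If $\tau>n$, Lemma 2 with $\lambda=K$ gives $Z(\tau)\ge-K\tau^3>-S(\tau)$, again a contradiction. This proves the lower bound.

**Part (b).** Fix $\tau\in[n,s-2]$, and let $\eta=\tau+\tau^{-6}$. Since $z\ge F_{\tau+2}(T)$, Lemma 2 applied at $\eta$ and Eq. (A2) give

$$Z(\eta)\ge F_{\tau+1}(\eta)-K\eta^3\ge F_\tau(\eta).$$

Equations (12) and (14b) then yield

$$Z(0)\ge\min_{[\tau,\eta]}B-M(\tau)\ge B(\tau)-M(\tau)-\varepsilon.$$

Maximizing over $\tau$ proves Eq. (16). ∎

## Appendix B: Proofs of Theorems 1 and 2

### A. Properties of the Noise

The following standard facts are used [13].

1. *Reflection principle:* $\max_{[0,v]}W$ has the distribution of $|W(v)|$.
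2. *Lévy's arcsine law:* for $0<a<1$, $\mathbb P(W>0\text{ on }[a,1])=\pi^{-1}\arcsin\sqrt a$.
3. *Law of the iterated logarithm:* $\limsup_{v\to\infty}W(v)/\sqrt{2v\ln\ln v}=1$ almost surely.
4. *Linear boundary:* for $a,a'>0$, $\mathbb P(W(v)\ge a+a'v\text{ for some }v)=e^{-2aa'}$.
5. *Support:* on a compact interval, every uniform neighborhood of a continuous path starting at zero has positive probability.
6. *Bessel transform:* for $x>0$ and a set $\mathcal A$ of paths on $[0,v]$,
$$\mathbb P\left(x+W\in\mathcal A,\ x+W>0\text{ on }[0,v]\right)=x\,\mathbb E\left[\mathbf 1_{\{X\in\mathcal A\}}/X(v)\right].$$
Here $X=|(x,0,0)+W_3|$, and $W_3$ is a three-dimensional Wiener process.

Let $A_j$ be the event that Eq. (14a) or (14b) fails at some $\tau\in[j,j+1]$. It does not depend on $\varepsilon$, and it is determined by $B$ on $[0,j+2]$. For some constants $C,c>0$,

$$\mathbb P(A_j)\le Ce^{-c\sqrt j}. \tag{B1}$$

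For Eq. (14a), this follows from Fact 1 at $v=(j+1)^5$. For Eq. (14b), divide $[j,j+2]$ into $2j^6$ equal intervals. A failure forces $B/\varepsilon$ to oscillate by more than $1/2$ on one of them. Each interval carries variance $O(j^{-2})$, so Fact 1 and a union bound apply.

Let $N$ be the least integer $n\ge n_0$ such that Eqs. (14) hold for all $\tau\ge n$. By the Borel–Cantelli lemma, $N$ is almost surely finite. For $n>n_0$, we have $\{N=n\}\subset A_{n-1}$.

### B. Proof of Theorem 1

**Part (a).** Since $M$ is bounded, Fact 3 almost surely provides $\tau\ge N$ with $B(\tau)-M(\tau)-\varepsilon>m$. Put $s=\tau+2$.

For $T\ge s$, Eq. (16) shows that a hit requires $z<F_s(T)\le b(s)T^3/3$. For $1\le T<s$, Eq. (10) shows that it requires $z\le R(s)+m+\max_{[0,s]}|B|$. Replacing $(z,B)$ with $(-z,-B)$ gives the bound for negative $z$.

**Part (b), upper bound.** Let $m'=m+\varepsilon+\sup M$. If $N=n\le s/2$, a hit implies $B\le m'$ on $[n+1,s-2]$, by Eq. (16). Given $B$ on $[0,n+1]$, Fact 1 bounds the probability of the latter event by

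$$\frac{m'+|B(n+1)|}{\varepsilon\sqrt{(s-2)^5-(n+1)^5}}\le C\left(1+|B(n+1)|\right)s^{-5/2}.$$

The event $A_{n-1}$ is determined by $B$ on $[0,n+1]$. Summing over $n$ and using the Cauchy–Schwarz inequality gives

$$\mathbb P(\mathrm{hit})\le\mathbb P(N>s/2)+Cs^{-5/2}\left(1+\sum_{n>n_0}n^{5/2}\,\mathbb P(A_{n-1})^{1/2}\right).$$

By Eq. (B1), this is $O(s^{-5/2})$.

**Part (b), lower bound.** Using Eq. (8) and Fact 3, fix $n\ge n_0$ such that $M(n)\le\varepsilon$ and

$$\mathbb P\left(|W_3(\tau^5-n^5)|\le\tfrac12\tau^{11/4}\text{ for all }\tau\ge n\right)\ge\tfrac12.$$

Let $G$ be the event that $|B|\le M+m$ on $[0,n]$ and $-M(n)\le B(n)\le-M(n)/2$. Fact 5, applied to the path $-3M/4$, gives $\mathbb P(G)>0$. On $G$, the number $x=-B(n)/\varepsilon$ lies in $[M(n)/(2\varepsilon),1]$.

Put $v=(s+2)^5-n^5$. With probability at least $1/2$, the process $X$ of Fact 6 satisfies $X(\tau^5-n^5)\le\tau^{11/4}$ for all $\tau\ge n$. Since $\mathbb EX(v)^2=x^2+3v\le4v$, it satisfies $X(v)\le4\sqrt v$ with probability at least $3/4$.

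By Fact 6, conditionally on any path in $G$, the event

$$-\varepsilon\tau^{11/4}\le B(\tau)<0\quad\text{for all }\tau\in[n,s+2]$$

has probability at least $x/(16\sqrt v)$. Its intersection with $G$ thus has probability at least $cs^{-5/2}$.

By Eq. (B1), also requiring Eq. (14a) beyond $s+2$ removes probability $o(s^{-5/2})$. On the remaining event, Eq. (15) gives $|Z(0)|\le m$.

**Part (c).** On $\{N\le s-2\}$, Proposition 2 bounds $|Z(0)-\max_{[0,s]}B|$ by a finite random variable that does not depend on $s$, plus the oscillation of $B$ on $[s-2,s+2]$. The latter is $O(s^2)$ in probability. Divide by $\Sigma(s)$ and apply Fact 1. ∎

### C. Proof of Theorem 2

Suppose that $\theta>0$, and fix $\theta'\in(0,\theta)$. We first show that

$$\mathbb P\left(|B|\le M+m\text{ on }[0,\theta's]\right)\to1. \tag{B2}$$

On a short interval $[0,h]$, the inequality $|B|\le\varepsilon\le m$ holds with probability arbitrarily close to one. On $[h,\theta's]$, Eq. (8) gives $M/\varepsilon\ge e^{\rho(\theta-\theta')s+o(s)}$, whereas $\max|B|/\varepsilon=O(s^{5/2})$ in probability. This proves Eq. (B2). Also, $\mathbb P(N\le as)\to1$ for every $a>0$, since $N$ does not depend on $\varepsilon$.

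If $\theta>1$, choose $\theta'>1$. Equations (15) and (B2) then give a hit with probability tending to one.

If $0<\theta<1$, a hit follows when, in addition, $B\le0$ on $[\theta's,s+2]$. Scaling and Fact 2 give

$$\liminf\mathbb P(\mathrm{hit})\ge\pi^{-1}\arcsin\left(\theta'^{\,5/2}\right).$$

Conversely, let $0\le\theta<\theta''<1$. On $\{N\le\theta''s\}$, a hit implies, by Eqs. (16) and (8), that

$$\max_{[\theta''s,\,s-2]}B\le m+\varepsilon+\sup_{\tau\ge\theta''s}M(\tau)=o(\Sigma(s)).$$

The maximum of $W$ on $[\theta''^{\,5},1]$ has no atom. Scaling and Fact 2 therefore give

$$\limsup\mathbb P(\mathrm{hit})\le\pi^{-1}\arcsin\left(\theta''^{\,5/2}\right).$$

Letting $\theta'$ and $\theta''$ tend to $\theta$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. The Lower Bound

**Step 1: low effort forces a small nominal margin.** Choose $0<\chi_1<\chi_2<1$ with $\chi(\kappa)<\chi_1$. With $\ell$ as defined after Eq. (9), choose $L>\ell$ such that $\chi_1/(1-e^{\ell-L})<\chi_2$.

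Let $Y^T$ be the nominal trajectory from $(T,fR(T))$, and let $u$ be its command. Since $|Y^T(0)|\le m$, Eq. (6) gives, for large $T$,

$$2\chi_1\lambda(T)H(T)\ge-2\lambda(T)m+2\left[\lambda(T)-b(T-L)\right]\int_{\tau_0}^{T-L}\varphi\,(U-u).$$

By Eq. (9), $b(T-L)/\lambda(T)\to e^{\ell-L}$. Furthermore,

$$R(\xi)-Y^T(\xi)=\int_0^\xi\varphi\,(U-u)-Y^T(0),$$

and the interval $[0,\tau_0]$ contributes at most $2R(\tau_0)$. Since $H\to\infty$, all large $T$ satisfy

$$R(\xi)-Y^T(\xi)\le\chi_2H(T)\qquad\text{for }\xi\le T-L. \tag{C1}$$

**Step 2: the noisy trajectory stays above $fR$.** The function $R$ grows exponentially, while $H$ and $B$ grow polynomially. Almost surely, there is therefore an $n_1>2L$ such that, for every $\eta\ge n_1$, Eq. (C1) holds with $T=\eta$ and

$$\chi_2H(\eta)+2\max_{[0,\eta]}|B|\le(1-f)R(\eta-2L).$$

For such $\eta$, apply Eq. (11) with the nominal trajectory $Y^\eta$. It shows that $Z(\eta)\ge fR(\eta)$ implies $Z(\xi)\ge fR(\xi)$ for all $\xi\in[\eta-2L,\eta-L]$.

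Every point of $[n_1,T-L]$ can be reached from $T$ by steps with lengths in $[L,2L]$. Hence $Z\ge fR$ on this whole interval.

**Step 3: every large disturbance is retained.** Equations (12) and (C1) now give

$$Z(0)\ge\sup_{n_1\le\eta\le T-L}\left[\min_{[\eta-L,\eta]}B-\chi_2H(\eta)\right]. \tag{C2}$$

The increment of $B$ over $[j-L,j+1]$ has variance $O(j^4)$. By Fact 1 and the Borel–Cantelli lemma, the oscillation of $B$ on $[\eta-L,\eta]$ is almost surely $o(\eta^{5/2})$.

By Fact 3, $\limsup_{\eta\to\infty}B(\eta)/H(\eta)=1$. Since $\chi_2<1$, the right side of Eq. (C2) tends to infinity with $T$. ∎

### B. The Matching Guidance Law

Choose $a>0$ such that $(m+R(\tau))/2\ge a(1+\tau^5)$ for all $\tau$, and put $c=2a^2$. By Fact 4, the inequality $|B|\le(m+R)/2$ holds everywhere with probability at least $1-2e^{-c/\varepsilon^2}$.

Choose $n$ so large that $\chi_0H\le R/2$ and $0\le\chi_0H'\le\varphi U/2$ on $[n,\infty)$. By Fact 3, we may also require that $|B|\le\chi_0H$ on $[n,\infty)$ with probability at least $1-e^{-c/\varepsilon^2}$.

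Let $d$ be a continuous function that equals $U/2$ on $[0,n]$, equals $\chi_0H'/\varphi$ on $[n+1,\infty)$, and lies between these two functions on $[n,n+1]$. Put $\Gamma(\tau)=\int_0^\tau\varphi d$.

Then $\Gamma=R/2$ on $[0,n]$, $\Gamma\ge\chi_0H$ on $[n,\infty)$, and $\Gamma\sim\chi_0H$. Therefore

$$\mathbb P\left(|B|\le\Gamma+m/2\text{ everywhere}\right)\ge1-3e^{-c/\varepsilon^2}. \tag{C3}$$

Let $\hat\kappa$ be the BOGL for the reduced bound $U-d$, whose nominal capture radius is $\hat R=R-\Gamma$. Define

$$\kappa(\tau,Z)=\hat\kappa(\tau,Z)+d(\tau)\operatorname{sign}(Z)\min\left\{1,\ \frac{2}{m}\left(|Z|-\hat R(\tau)\right)_+\right\}.$$

This is a monotone law that does not depend on $T$. It commands the full acceleration when $|Z|\ge\hat R+m/2$. For large $T$, we have $z=fR(T)<\hat R(T)$.

**Hit probability.** Suppose that the event in Eq. (C3) occurs and $Z(0)>m$. There is a smallest $\tau$ with $Z(\tau)=\hat R(\tau)+m/2$. Equality in Eq. (10) gives

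$$Z(0)=m/2-\Gamma(\tau)+B(\tau)\le m,$$

a contradiction. The case $Z(0)<-m$ is symmetric.

**Nominal effort.** The nominal trajectory stays in $|Z|<\hat R$, where $\kappa=\hat\kappa$. It therefore has zero miss and the least effort under the bound $U-d$.

Let $\lambda'$ solve $F(T,\lambda')=z+\Gamma(T)$. The command $\min\{u_{\lambda'},U-d\}$ is nonnegative and at least $u_{\lambda'}-d$, so it produces a correction of at least $z$. Scaling it down gives the correction $z$ with effort at most $E[u_{\lambda'}]$.

Equation (6), with multiplier $\lambda'$ and $u=u_{\lambda(T)}$, then gives

$$E_\kappa(T)\le E[u_{\lambda'}]\le E^*(T)+2\lambda'\Gamma(T).$$

Since $\Gamma=o(R)$, Eq. (9) gives $\lambda'\sim\lambda(T)$. Hence $\chi(\kappa)\le\chi_0$. ∎
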